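# The Strengthened SDP Relaxation of Unit Commitment Is as Hard as Semidefinite Feasibility on One Fixed Power System

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fattahi, Ashraphijuo, Lavaei and Atamtürk strengthen the semidefinite relaxation of unit commitment by multiplying all pairs of linear constraints. We show that this relaxation can encode arbitrary semidefinite programs even when the scheduling problem is trivial. We construct one fixed, very large star network, with fixed generators and costs, and a finite set of load vectors. With the load sequence as the only input, deciding whether the relaxation has value 0 or 1 is polynomial-time equivalent to exact semidefinite feasibility, for which no polynomial-time algorithm is known. Each constructed instance has exactly one feasible schedule. The reduction uses products of constraints from distant time slots as an addressable memory. On the same system, deleting the products that span more than a prescribed time distance can reduce an exact bound to zero. We also give a 24-slot instance with 11 generators whose relaxation, without triangle inequalities, is exact, although every dual solution that certifies even 1/23 of the optimal cost has a multiplier above $2^{1024}$.**

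## Nomenclature

| Symbol | Meaning |
|---|---|
| RLT | Reformulation-linearization technique |
| SDF | Exact semidefinite feasibility |
| SDP | Semidefinite program |
| UC | Unit commitment |
| VUB | Variable upper bound |
| $t_0$ | Number of time slots |
| $x_{i;t},\ p_{i;t}$ | Status and output of generator $i$ in slot $t$ |
| $\mathbf 1$ | Unit vector that represents the constant 1 |

## I. Introduction

The unit commitment (UC) problem asks which generators should run in each time slot so that the load is served at least cost. Fattahi *et al.* [1] propose a single convex model for it, the strengthened SDP, and observe that it is exact on most of their test cases. Their work suggests three possible improvements:

- The model has polynomial size, so one may hope to compute its bound in polynomial time.
- A linear programming test identifies some of the generators that the model forces on [1, Theorem 3], so one may hope for an efficient test that identifies all of them.
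- Many of its inequalities multiply constraints that are far apart, so one may hope to discard them.

We establish a limit in each direction, on a power system that does not change with the instance.

### A. Related Works

The strengthened SDP combines the product constructions of Sherali and Adams [2] and of Lovász and Schrijver [3]. Numerical evidence in [1] indicates that products of geographically distant line constraints matter. Our results concern distance in time.

Polynomial-time SDP algorithms require regularity assumptions or allow a small violation of the constraints. The complexity of exact semidefinite feasibility (SDF) is open. Ramana [4] shows that it is not NP-complete unless NP = coNP. Tarasov and Vyalyi [5] show that it is at least as hard as comparing numbers given by arithmetic circuits. Meiburg [6] places it in the counting hierarchy.

The closest result to ours is due to Bhardwaj *et al.* [7]. They reduce SDF to a problem of fitting unit vectors, which they embed in the optimal face of an exact Max-Cut relaxation. Lemma 2 below is a version of their first reduction and is not new.

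O'Donnell [8] and Raghavendra and Weitz [9] construct sum-of-squares certificates that need exponentially many bits. We borrow from [9] the idea of replacing a real variable by a sum of binary ones. Such ill-conditioning is related to the singularity degree of Sturm [10]. This degree can grow linearly for matrix completion on graphs of treewidth three, as shown by Tanigawa [11], and for equality-generated SDP-RLT relaxations, as shown by Hu [12]. Our case study adapts the iterated degenerate configurations used in [11].

These works leave two issues open:

- The reduction in [7] encodes the input in a graph that grows with the input. In daily operation the grid is fixed, and only the loads change.
- The examples in [8]–[12] show ill-conditioning, but do not encode arbitrary semidefinite programs.

### B. Contributions

Our main result, Theorem 1, gives a fixed power system and a polynomial-time map from SDF instances to load profiles over a finite set of load vectors. Each resulting UC problem has exactly one feasible schedule, of cost 1, and the following hold:

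- If the SDF instance is infeasible, this schedule is the only feasible point of the strengthened SDP.
- If the SDF instance is feasible, the strengthened SDP has value 0, even with the triangle and VUB inequalities of [1].

Unless SDF is in P, therefore, no polynomial-time algorithm approximates the bound within any factor or lists the generators that the relaxation forces on. In contrast, dynamic programming solves UC on this system with a number of operations linear in the horizon.

The difficulty is that a fixed set of generators carries only a bounded number of vectors from one slot to the next. The new ingredient is a way to store arbitrarily many vectors in the RLT inequalities and retrieve them later.

Two further results are unconditional. Theorem 2 shows that no time-distance cutoff on the products preserves any positive fraction of the bound. Theorem 3 gives a small system on which the strengthened SDP, without triangle inequalities, needs multipliers that are doubly exponential in the horizon.

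*Notations:* The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean inner product and norm. Unknown vectors may lie in a space of any finite dimension.

## II. Problem Formulation

We need only the case of the model in [1] that has fixed costs alone and no minimum down-times. Statuses and outputs vanish at $t=0$ and $t=t_0+1$. The problem is to minimize $\sum_{i,t}c_{i;\rm fixed}\,x_{i;t}$ over binary $x$ and real $p$, subject to

$$0\le x_{i;t}\le 1,\tag{1a}$$

$$p_{i;\min}x_{i;t}\le p_{i;t}\le p_{i;\max}x_{i;t},\tag{1b}$$

$$\textstyle\sum_i p_{i;t}=\sum_j d_{j;t},\tag{1c}$$

$$|\mathbf H(\mathbf d_t-\mathbf C_g\mathbf p_t)|\le \mathbf f_{\max},\tag{1d}$$

$$|p_{i;t+1}-p_{i;t}|\le 2s_i-r_i+(r_i-s_i)(x_{i;t+1}+x_{i;t}),\tag{1e}$$

$$x_{i;t+1}-x_{i;t}\le x_{i;\tau},\qquad t+1\le\tau\le\min(t+U_i,t_0).\tag{1f}$$

Here $\mathbf d_t$ is the load vector, $\mathbf H$ is the shift factor matrix, $\mathbf C_g$ locates the generators, and $\mathbf f_{\max}$ lists the line ratings. The parameters $r_i$, $s_i$ and $U_i$ are the ramp limit, the start-up limit and the minimum up-time. Constraints (1e) and (1f) also apply at $t=0$.

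A *row* is an affine function that (1) requires to be nonnegative. Each equation and each absolute value gives two rows.

Let $\mathbf w$ collect the variables. The relaxation replaces $\mathbf w\mathbf w^\top$ by a matrix $\mathbf W\succeq\mathbf w\mathbf w^\top$. Equivalently, the constant 1 becomes a unit vector $\mathbf 1$, and each variable becomes a vector, which we denote by the same letter. Each row then becomes a vector too. The **strengthened SDP** minimizes $\sum c_{i;\rm fixed}\langle x_{i;t},\mathbf 1\rangle$ subject to

$$\langle\rho,\mathbf 1\rangle\ge0,\qquad\langle\rho,\rho'\rangle\ge 0\qquad\text{for all rows }\rho,\rho',\tag{2a}$$

$$\|x_{i;t}\|^2=\langle x_{i;t},\mathbf 1\rangle\qquad\text{for all }i,t.\tag{2b}$$

Points with the same Gram matrix are identified. The feasible schedules are the feasible points of dimension one.

**Remark 1.** *The optional triangle inequalities of [1] read*

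$$1+\langle a,a'\rangle+\langle a,a''\rangle+\langle a',a''\rangle\ge0,\tag{3}$$

*where $a,a',a''$ have the form $\pm(2x_{i;t}-\mathbf 1)$ for a common slot $t$. All our generators have $s_i=p_{i;\max}$, so the optional VUB inequalities coincide with rows of (1b).*

**Remark 2.** *The reduced-strengthened SDP of [1] keeps the products and the conic constraint within each pair of consecutive slots. It also keeps all products of rows of (1f), and a conic constraint on all statuses.*

An instance of **SDF** consists of symmetric integer matrices $A_i$ and integers $\eta_i$, written in binary. It asks whether some real matrix $X\succeq0$ satisfies $\operatorname{tr}(A_iX)=\eta_i$ for all $i$.

## III. Encoding Semidefinite Feasibility in a Load Profile

This section describes the construction. The formal statements and their proofs are in the Appendix.

### A. Window Systems

A *window* $j$ has an integer size $c_j\ge2$, an interval $I_j\subseteq\{1,\dots,t_0-1\}$ in which it is *open*, and a binary variable $y_j$. A *window system* consists of the equations

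$$\sum_{j:\,t\in I_j}c_jy_j=b_t,\qquad t=1,\dots,t_0,\tag{4}$$

where $b_t$ is at least the number of windows open in slot $t$.

We realize such a system on a star network whose hub is the reference bus. A generator of *type* $(c,U)$ has

$$p_{\min}=c,\qquad p_{\max}=r=s=2c,$$

and minimum up-time $U$. It sits alone on a leaf whose line has rating $c-1$.

Assign each window $j$ to a generator of type $(c_j,|I_j|)$, leaving at least one slot between any two windows of the same generator. The load at a leaf is 1 during the windows of its generator and 0 otherwise. The hub carries the nonnegative load that brings the total to $b_t$.

Outside its windows, a generator cannot export its minimum output and must be off. Within a window, its up-time makes its status constant. Lemma 1 shows that the relaxation enforces both facts.

### B. Fitting Problems

A *fitting problem* is given by a rational $m\times n$ matrix $F$. It asks for vectors $u_1,\dots,u_n$ with

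$$\|u_j\|=1\quad(j\le n),\qquad \Big\|\sum_jF_{ij}u_j\Big\|=1\quad(i\le m).\tag{5}$$

By Lemma 2, SDF reduces to this problem. We must check (5) while holding only a bounded number of vectors at a time.

### C. Distant Products as Memory

A *program* has a distinguished vector variable $z$ and a list of steps of three kinds:

- *Introduce* a new vector variable.
- *Link* existing variables by $\epsilon_1v_1+\epsilon_2v_2+\epsilon_3v_3=0$, where $\epsilon_l\in\{0,\pm1\}$. Repetitions and the variable $z$ are allowed.
- *Probe* an introduced variable.

A variable other than $z$ is *live* from its introduction to the last step that mentions it. The *width* of a program is the largest number of variables live at one step.

An *assignment* gives values to the variables so that all links hold, and $z$ and all probed vectors are unit vectors. We use three further terms:

- An assignment is a *solution* if $\langle z+P,z+P'\rangle\ge0$ for all probed vectors $P,P'$.
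- It is *regular* if all variables have norm at most 1 and $|\langle z,P\rangle|\le1/4$ for all probed $P$.
- It is *strong* if it is regular and $\langle z\pm P,z\pm P'\rangle\ge0$ for all probed $P,P'$ and all four choices of signs.

The inequalities between probes will be supplied by (2a). They apply even after the probed variables cease to be live.

**Rational relations.** Links can impose any rational relation $\sum_ka_kv_k=0$. Clear denominators, and let $\lambda\ge0$ be the least integer with $2^\lambda\ge\sum_k|a_k|$. Introduce a running sum $S$ and link it to zero.

For each $k$ in turn, start from $h_0=v_k$ and generate $h_l=2^{-l}v_k$ for $l\le\lambda$ by the links $h_l+h_l-h_{l-1}=0$. As each $h_l$ becomes available, replace $S$ by a new variable $S+\operatorname{sign}(a_k)h_l$ if the binary digit of $|a_k|$ of weight $2^{\lambda-l}$ is 1. Finally, link the last sum to zero.

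This takes polynomially many steps and keeps at most four auxiliary variables live. It uses $v_k$ only during its own turn. All auxiliary variables have norm at most $\max_k\|v_k\|$.

**Addresses.** The program for (5) begins by introducing $e_1$ and $e_2$. For $j=1,\dots,n$, define the linear form

$$\pi_j=e_1\cos\theta_j+e_2\sin\theta_j,\qquad\theta_j=2\arctan(j/n).$$

Let $\alpha$ and $\beta$ be the cosine and sine of $2\arctan(1/(8n))$. All these coefficients are rational, $\alpha^2+\beta^2=1$, and $0<\beta\le1/(4n)$.

For a sign $\sigma$ and a variable $u$, the routine $\operatorname{post}(j,\sigma,u)$ probes the four vectors

$$u,\qquad\frac{3\pi_j+4u}5,\qquad\frac{3\pi_j-4u}5,\qquad-\beta^2z+\alpha(\sigma\pi_j+\beta u).\tag{6}$$

Each of the last three is introduced, defined by a rational relation, and probed before the next is treated. We call the last one an *address probe*.

The constants are chosen so that the inequality between the address probes of $\operatorname{post}(j,+,u)$ and $\operatorname{post}(j,-,u')$ forces $u=u'$. Different values of $j$ do not interfere. Thus the first call writes a vector to address $j$, and the second reads it.

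The rest of the program is as follows:

1. For each $j$, introduce $u_j$ and run $\operatorname{post}(j,+,u_j)$.
2. For each $i$, introduce $R_i$, impose $R_i-\sum_jF_{ij}u_{ij}=0$, and probe $R_i$. Just before the turn of $u_{ij}$ in this relation, introduce $u_{ij}$ and run $\operatorname{post}(j,-,u_{ij})$.

At any step, the live variables are among $e_1,e_2$, one $R_i$, one $u$, one further vector of (6), and eight auxiliary variables. The width is therefore at most 13.

### D. The Fixed Power System

Consider any program of width at most 13 that begins by introducing $e_1$ and $e_2$.

**Binary equations.** Step $k$ receives a binary variable $z_k$, and five binaries $y_{v,1,k},\dots,y_{v,5,k}$ for each live variable $v$. A probe step also receives a binary $y_k$. Each of these $y$-variables has a binary partner $y'$. The equations of step $k$ are:

- $z_k=z_{k-1}$ if $k>1$, and $y_{v,l,k}=y_{v,l,k-1}$ if $v$ was also live at step $k-1$;
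- $y+y'=z_k$ for each pair of partners;
- for a link step, its equation, and for a step that probes $v$, the equation $v=2y_k-z_k$.

In the last item, $z$ stands for $z_k$, and any other program variable stands for

$$v=\sum_{l=1}^5(2y_{v,l,k}-z_k).\tag{7}$$

Every equation has the homogeneous form $\sum_ya_yy=0$, where $y$ now ranges over all binaries. Discard the equations that are identically zero. Change signs so that each remaining equation has a positive coefficient. Let $c_y$ be the sum of $|a_y|$ over all equations.

**Windows.** We list *events*, of which the $t$-th occurs between slots $t-1$ and $t$. Start from $b_0=0$ and treat the steps in order. Within step $k$, treat its binaries first, beginning with $z_k$, and then its equations.

A binary $y$ produces three events:

1. Open two windows of size $c_y$, labelled $y$ and $1-y$. Increase $b$ by $c_y$.
2. Close the first window. For each equation containing $y$, open a window of size $|a_y|$ labelled $y$, which belongs to that equation.
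3. Do the same with the second window and the label $1-y$.

An equation produces two events:

4. Close its windows labelled $y$ with $a_y>0$ and its windows labelled $1-y$ with $a_y<0$. Decrease $b$ by $\sum_{a_y<0}|a_y|$.
5. Close its remaining windows. Decrease $b$ by $\sum_{a_y>0}a_y$.

Let $t_0$ be the number of events. No window is open in slot $t_0$. After each event, $b$ equals the total size of the open windows with a label of the form $1-y$. At least one such window is open whenever any window is open.

**Generators.** Each step has a bounded number of binaries and equations, with bounded coefficients. A window opened in step $k$ is closed by the end of step $k+1$. Hence an absolute constant $K\ge2$ bounds the sizes and lengths of the windows and the number open at once.

Multiply all sizes and all $b_t$ by $K$. The result is a window system in the sense of Section III-A.

Install $2K$ generators of zero cost of each type $(Kc,U)$ with $1\le c,U\le K$. Assign the windows in the order in which they open. A window that starts in slot $t$ conflicts only with assigned windows that are open in slot $t-1$ or $t$. There are fewer than $2K$ of those, so a generator is always available.

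One window is treated separately. The first event opens a window labelled $1-z_1$, which always has size $6K$ and length 2. It gets its own generator $g^*$, with fixed cost $1/2$ per slot.

We call this power system $\mathcal S$. It does not depend on the program. All leaf loads lie in $\{0,1\}$, and the hub load lies in $\{0,\dots,K^3\}$.

**Remark 3.** *On $\mathcal S$, constraint (1e) follows from (1a) and (1b). The statuses and remaining up-times form a finite state space. Dynamic programming therefore solves UC for any sequence of these load vectors in $O(t_0)$ operations. The constant is very large, and we have not tried to reduce it.*

## IV. Case Study

A much smaller system already requires extreme numerical precision. Fix $n\ge2$ and let $t_0=2n+4$. Set $b_t=45$ for $t<t_0$ and $b_{t_0}=0$, and use the windows below.

| Window | Size | Slots | Generators |
|---|---|---|---|
| $*$ | 45 | $1,\dots,2n+3$ | 1 |
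| $e$ | 36 | $1,\dots,2n+3$ | 1 |
| $f$ | 30 | $1$ | 1 |
| $a_j$, $0\le j\le n$ | 24 | $2j+1,\ 2j+2,\ 2j+3$ | 2, alternating |
| $g_j$, $0\le j<n$ | 27 | $2j+2$ | 1 |
| $h_j$, $0\le j<n$ | 3 | $2j+3$ | 1 |
| $q_j$, $0\le j<n$ | 3 | $2j+2,\ 2j+3$ | 2, alternating |
| $k$ | 28 | $2n+2,\ 2n+3$ | 1 |
| $k'$ | 2 | $2n+2,\ 2n+3$ | 1 |

This gives 11 generators and 12 buses. The generator of size 45 has fixed cost 1, and the others have zero cost.

By Theorem 3, the strengthened SDP has a single feasible point, which is a schedule of cost $2n+3$. However, a point of cost 0 satisfies every constraint except one equation, which it violates by less than $2^{-2^n}$.

For 24 slots, certifying a bound of 1, against an optimal cost of 23, requires a multiplier above $2^{1024}$. This exceeds the largest double-precision number. For 48 slots, the multiplier has more than a million digits. These statements concern formulation (2), without triangle inequalities or preprocessing.

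## V. Conclusion and Future Works

On a fixed power system, the products in the strengthened SDP form a memory of unbounded capacity. This makes its bound as hard to approximate as SDF is to decide. The same products can be essential for exactness at arbitrarily large time distances.

These are worst-case results. They are consistent with the experiments in [1], and with the fact that a slightly perturbed relaxation can be solved efficiently. Theorem 3 shows that such a perturbation can destroy the whole bound. We do not know whether Theorem 1 holds on a single bus, or whether the hardness remains when all products are local in time.

## Appendix

**Lemma 1.** *Consider a window system realized as in Section III-A.*

*(i) Every feasible point of (2) has $x_{i;t}=0$ outside the windows of generator $i$, and $x_{i;t}=y_j$ throughout window $j$ for a single vector $y_j$. A generator of type $(c,U)$ has $p_{i;t}=c\,x_{i;t}$. The vectors $y_j$ satisfy (4), with right-hand side $b_t\mathbf 1$, and $\langle y_j,y_k\rangle\ge0$ for all $j,k$.*

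*(ii) Conversely, let vectors $y_j$ satisfy (4) and $\langle y_j,\mathbf 1-y_j\rangle\ge0$, and define $x$ and $p$ as in (i). Then $\langle\rho,\mathbf 1\rangle\ge0$ for every row. Moreover, $\langle\rho,\rho'\rangle\ge0$ provided that*

$$\langle\ell,\ell'\rangle\ge0\quad\text{for }\ell\in\{y_j,\mathbf 1-y_j\},\ \ \ell'\in\{y_k,\mathbf 1-y_k\}\tag{8}$$

*holds for all windows $j$ involved in $\rho$ and $k$ involved in $\rho'$.*

*Proof.* (i) Fix a generator and a slot, and drop the indices. The line limit gives the row $\kappa\mathbf 1-p$, where $\kappa=c$ inside a window and $\kappa=c-1$ outside. By (2b), $\langle x,\mathbf 1-x\rangle=0$. The inequalities

$$\langle p-cx,\mathbf 1\rangle\ge0,\qquad\langle2cx-p,\mathbf 1-x\rangle\ge0,\qquad\langle\kappa\mathbf 1-p,x\rangle\ge0$$

therefore give

$$c\|x\|^2\le\langle p,\mathbf 1\rangle\le\langle p,x\rangle\le\kappa\|x\|^2.$$

Hence $x=0$ outside the windows, and $\langle p-cx,\mathbf 1\rangle=0$ in both cases. It follows that

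$$\|p-cx\|^2=-\langle p-cx,\kappa\mathbf 1-p\rangle-c\langle p-cx,x\rangle\le0.$$

Now consider a window $\{s,\dots,s+U-1\}$. We have $x_{s-1}=x_{s+U}=0$. Thus (1f) supplies the rows $x_\tau-x_s$ for $\tau$ in the window, and $x_t-x_{t+1}$ for $t,t+1$ in the window. These force $\|x_t\|^2=\langle x_t,\mathbf 1\rangle$ to be constant on the window.

Each $x_t$ with $t<t_0$ is itself a row of (1f), obtained for $\tau=t+1$. Consequently, for $t,t+1$ in the window,

$$\|x_t-x_{t+1}\|^2=\|x_t\|^2-\|x_{t+1}\|^2-2\langle x_t-x_{t+1},x_{t+1}\rangle\le0.$$

The same rows give $\langle y_j,y_k\rangle\ge0$. Finally, the product of the two opposite rows of (1c) shows that they vanish as vectors, which is (4).

(ii) The rows of (1c) vanish. Every other row becomes an affine function of the window variables that is nonnegative on the unit cube. This is immediate for (1a), (1b) and (1e), and follows from $c\ge2$ for (1d).

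For (1f), consider $x_\tau-x_{t+1}+x_t$. It equals $0$ if slot $t+1$ starts a window, $x_\tau$ if it continues a window, and $x_\tau+x_t$ otherwise.

An affine function that is nonnegative on the cube is a nonnegative combination of $1$ and of the functions $y_j$ and $1-y_j$ for the variables it involves. The hypothesis $\langle y_j,\mathbf 1-y_j\rangle\ge0$ implies $\langle y_j,\mathbf 1\rangle\ge0$ and $\langle\mathbf 1-y_j,\mathbf 1\rangle\ge0$. Both claims now follow by bilinearity. □

**Lemma 2** (cf. [7]). *SDF reduces in polynomial time to the fitting problem (5).*

*Proof.* By [13], a feasible SDF instance has a solution with $\operatorname{tr}X\le2^{2^N}$, where $N$ is a fixed polynomial in the input length. Following the standard repeated-squaring construction, consider

$$\|o\|^2=1,\qquad\|\zeta_0\|^2=\tfrac12,\qquad\langle\zeta_k,o\rangle=\|\zeta_{k-1}\|^2\quad(1\le k\le N),$$

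$$\sum_{a,b}(A_i)_{ab}\langle\xi_a,\xi_b\rangle=\eta_i\|\zeta_N\|^2\quad\text{for all }i.$$

Any solution has $\zeta_k\ne0$ for all $k$, by induction, and so yields a feasible $X$. Conversely, let $X$ be feasible with the stated trace bound. Take $\zeta_0=o/\sqrt2$ and $\zeta_k=\|\zeta_{k-1}\|^2o$, and let the $\xi_a$ have Gram matrix $2^{-2^N}X$. This is a solution in which all vectors have norm at most 1.

Rename all these vectors $\xi_a$, keeping $o$ as one of them. Each equation can be written as $\sum\gamma_{ab}q_{ab}=\eta$, where $q_{ab}=\|(\xi_a+\xi_b)/2\|^2$ and $a\le b$. Introduce vectors $w_{ab}$ and require

$$\|o\|=1,\qquad\|w_{ab}-o\|=1,\qquad\|w_{ab}\|=\|(\xi_a+\xi_b)/2\|.$$

These conditions imply $q_{ab}=2\langle w_{ab},o\rangle$, and they can be met whenever $q_{ab}\le1$. Each equation may thus be replaced by $\|\ell+o\|=\|\ell-o\|$, where $\ell=2\sum\gamma_{ab}w_{ab}-\eta o$.

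Next, consider any condition $\|\ell\|=\|\ell'\|$ between two linear forms. Scale both forms by a common rational factor so that each has absolute coefficient sum at most 1. Replace the condition by

$$\|\ell\pm g\|=\|\ell'\pm g\|=1,$$

with a new vector $g$. These four conditions imply $\|\ell\|^2=1-\|g\|^2=\|\ell'\|^2$. Conversely, if $\|\ell\|=\|\ell'\|\le1$, they are met by a vector $g$ in a new orthogonal direction.

Finally, replace each unknown by a sum of two unit vectors. Every vector of norm at most 1 has such a representation, after adding a dimension if necessary. □

**Lemma 3.** *Consider the program built from (5) in Section III-C.*

*(i) If the program has a solution, then (5) is solvable. No solution lies in a one-dimensional space.*

*(ii) If (5) is solvable, then the program has a strong assignment.*

*Proof.* (i) Consider a call $\operatorname{post}(j,\sigma,u)$. The first three vectors in (6) are unit vectors, so $u$ and $\pi_j$ are orthonormal. In particular, the dimension is at least two.

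Put $h=\sigma\pi_j+\beta u$. Then $\|h\|^2=1+\beta^2$, and the address probe is $P=-\beta^2z+\alpha h$. Since

$$1=\|P\|^2=\beta^4+\alpha^2(1+\beta^2)-2\alpha\beta^2\langle z,h\rangle=1-2\alpha\beta^2\langle z,h\rangle,$$

we have $\langle z,h\rangle=0$. Also $z+P=\alpha(\alpha z+h)$. Any two address probes therefore satisfy

$$\langle z+P,z+P'\rangle=\alpha^2\big(\alpha^2+\langle h,h'\rangle\big).\tag{9}$$

For the calls $\operatorname{post}(j,+,u_j)$ and $\operatorname{post}(j,-,u_{ij})$, this equals

$$\alpha^2\beta^2\big(\langle u_j,u_{ij}\rangle-1\big).$$

It is nonnegative only if $u_{ij}=u_j$. Since each $R_i$ is a unit vector, (5) holds.

(ii) Take a solution $u_1,\dots,u_n$ of (5), and put $u_{ij}=u_j$. Choose $z,e_1,e_2$ orthonormal and orthogonal to all $u_j$. The links determine the remaining variables. All probed vectors are unit vectors with $|\langle z,P\rangle|\le\beta^2$, and all auxiliary variables have norm at most 1. The assignment is thus regular.

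A probe $Q$ that is not an address probe is orthogonal to $z$. Its projection on the plane of $e_1,e_2$ has norm at most $3/5$. Two such probes give

$$\langle z\pm Q,z\pm Q'\rangle\ge1-|\langle Q,Q'\rangle|\ge0.$$

One such probe and an address probe $P$ give

$$\langle z\pm P,z\pm Q\rangle\ge1-\beta^2-\tfrac35-\beta>0,$$

because $\beta\le1/4$.

Now let $P$ and $P'$ be address probes. We have $z-P=(1+\beta^2)z-\alpha h$ and $|\langle h,h'\rangle|\le1+\beta^2$. Hence

$$\langle z+P,z-P'\rangle=\alpha^2\big(1+\beta^2-\langle h,h'\rangle\big)\ge0,$$

$$\langle z-P,z-P'\rangle=(1+\beta^2)^2+\alpha^2\langle h,h'\rangle\ge0.$$

It remains to show that (9) is nonnegative. If both probes have the same index $j$, then $\alpha^2+\langle h,h'\rangle$ equals 0 or 2.

Suppose their indices $j,k$ differ. The derivative of $2\arctan$ is at least 1 on $[0,1]$, so $1/n\le|\theta_j-\theta_k|\le\pi/2$. Therefore $|\langle\pi_j,\pi_k\rangle|\le\cos(1/n)\le1-1/(3n^2)$, and

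$$\alpha^2+\langle h,h'\rangle\ge\frac1{3n^2}-2\beta^2\ge\frac1{3n^2}-\frac1{8n^2}>0.\qquad\square$$

**Lemma 4.** *Consider the load profile of $\mathcal S$ obtained from a program as in Section III-D.*

*(i) Setting all binaries of Section III-D to zero gives a feasible schedule of cost 1. Every other feasible point of (2) yields a solution of the program in the same Euclidean space.*

*(ii) Every regular assignment yields a point of cost 0 that satisfies (2b) and (3). It satisfies (2a), except possibly for products of rows that together involve $y_k$ or $y_k'$ for two different probe steps $k$. If the assignment is strong, there is no exception.*

*Proof.* Subtracting consecutive equations in (4) gives an equivalent system with one equation per event. It states that the weighted sum of the opened windows, minus that of the closed windows, equals the change in $b$. If every window takes the value of its label, events 1–3 give identities. Events 4 and 5 each give the corresponding equation $\sum a_yy=0$.

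(i) The binary equations are homogeneous. Lemma 1(ii) in dimension one therefore shows that the zero values give a schedule. Its cost is 1 because $g^*$ is on for two slots.

Take any feasible point and apply Lemma 1(i). By (2b), every window vector lies on the sphere with center $\mathbf 1/2$ and radius $1/2$. Event 1 shows that its two windows carry vectors $y$ and $\mathbf 1-y$.

Events 2 and 3 express a point of the sphere as a convex combination, with positive weights, of points of the sphere. By strict convexity, these points coincide. Thus every window carries its label, and by event 4 all binary equations hold between vectors.

In particular, all $z_k$ equal one vector $z$. Taking the inner product of $y+y'=z$ with $\mathbf 1$ gives $\|y\|^2+\|y'\|^2=\|z\|^2$. Hence $\langle y,y'\rangle=0$, and

$$\|2y-z\|=\|y-y'\|=\|z\|.$$

If $z=0$, all binaries vanish and the point is the schedule above. Otherwise, define the program variables by (7) and divide all of them, including $z$, by $\|z\|$. The links hold, and the probes are unit vectors. For probe step $k$, the vector $z+P$ is a positive multiple of $y_k$. Since $\langle y_k,y_{k'}\rangle\ge0$, we obtain a solution.

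(ii) Put $\mathbf 1=z$. For each introduced variable $v$, choose a new four-dimensional space orthogonal to everything else. In it, choose a regular simplex $r_{v,1},\dots,r_{v,5}$ centered at the origin, with $\|r_{v,l}\|^2=1-\|v\|^2/25$.

The vectors $g_{v,l}=v/5+r_{v,l}$ are unit vectors with sum $v$. Set

$$z_k=\mathbf 1,\qquad y_{v,l,k}=\frac{\mathbf 1+g_{v,l}}2,\qquad y_k=\frac{\mathbf 1+P}2,\qquad y'=\mathbf 1-y,$$

where $P$ is the vector probed at step $k$. Give each window the value of its label, and define $x$ and $p$ as in Lemma 1. The binary equations, (4) and (2b) hold. The cost is $\langle\mathbf 1-z_1,\mathbf 1\rangle=0$.

Fix one probed vector $P$. Let $\mathcal F_P$ consist of $P$, $\mathbf 1$ and all the $g_{v,l}$. For $l\ne l'$,

$$\langle g_{v,l},g_{v,l'}\rangle=-\tfrac14+\tfrac1{20}\|v\|^2.$$

The inner product of $g_{v,l}$ with any remaining member of $\mathcal F_P$ has absolute value at most $1/5$. By regularity, $|\langle\mathbf 1,P\rangle|\le1/4$. So distinct members of $\mathcal F_P$ have inner products in $[-1/4,1/4]$.

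We claim that (3) holds for all $a,a',a''\in\pm\mathcal F_P$. If two of these vectors agree up to sign, then $\|a+a'+a''\|\ge1$, which is equivalent to (3). Otherwise the left side of (3) is at least $1/4$.

The windows of $y_k$ and $y_k'$ open and close within step $k$. Each slot therefore involves at most one probe step, and all triangle inequalities hold.

Condition (8) is inequality (3) with $a=2\ell-\mathbf 1$, $a'=2\ell'-\mathbf 1$ and $a''=\mathbf 1$. It therefore holds unless the two windows come from $y_k$ or $y_k'$ for two different probe steps. In that case it reads $\langle z\pm P,z\pm P'\rangle\ge0$, which a strong assignment satisfies. Lemma 1(ii) completes the proof. □

**Theorem 1.** *There is a polynomial-time map from SDF instances to load profiles of the fixed system $\mathcal S$, over a fixed finite set of load vectors, with the following properties.*

*(i) The UC problem has exactly one feasible schedule, and its cost is 1.*

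*(ii) If the SDF instance is infeasible, this schedule is the only feasible point of the strengthened SDP.*

*(iii) If the SDF instance is feasible, the strengthened SDP has value 0, even with the triangle and VUB inequalities.*

*In both cases, the reduced-strengthened SDP has the same value as the strengthened SDP.*

*Proof.* Compose Lemma 2 with the constructions of Sections III-C and III-D. Each takes polynomial time.

By Lemma 4(i), a second schedule would give a one-dimensional solution of the program. Lemma 3(i) excludes this, which proves (i). Likewise, a second feasible point of (2) would make (5), and hence the SDF instance, feasible. This proves (ii).

Part (iii) follows from Lemmas 3(ii) and 4(ii) and Remark 1, since the objective is nonnegative.

The reduced-strengthened SDP is a weaker relaxation with a nonnegative objective, so its value is also 0 in case (iii). For case (ii), note that the proof of Lemma 1(i) uses only products within one slot and products of rows of (1f). After that, the argument for the cost uses only the status vectors. All these ingredients are retained by Remark 2, so the value is 1. □

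**Corollary 1.** *On $\mathcal S$, deciding from the load profile whether the strengthened SDP has value at most $1/2$ is polynomial-time equivalent to SDF. Unless SDF is in P, none of the following can be done in polynomial time:*

- *approximating the value within any multiplicative factor, or with additive error below $1/2$;*
- *deciding whether the relaxation is exact;*
- *deciding whether $g^*$ is on in slot 1 at every feasible point.*

*Proof.* The threshold question is a semidefinite feasibility problem of polynomial size. Conversely, that question and each listed task distinguish case (ii) of Theorem 1 from case (iii). □

**Theorem 2.** *For every integer $L\ge1$, the system $\mathcal S$ has a load profile with $t_0=O(L)$ on which the strengthened SDP is exact, with value 1. Suppose a product of two rows is kept only if some variable of the first is at most $L$ slots from some variable of the second. Then the value is 0, even with the full conic constraint and the triangle and VUB inequalities.*

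*Proof.* Consider the fitting problem

$$\|u_1\|=\|u_2\|=\|(u_1+u_2)/2\|=\|(u_1-u_2)/2\|=1.$$

It is infeasible by the parallelogram law. In its program, insert $L+2K+1$ trivial links $0=0$ after every probe. The width is unchanged and $t_0=O(L)$. By Lemmas 3(i) and 4(i), the strengthened SDP is exact with value 1.

Choose orthonormal vectors $z,e_1,e_2,u$, and set

$$u_1=u_2=u_{11}=u_{12}=u_{21}=u,\qquad u_{22}=-u.$$

Then $R_1=R_2=u$, and the links determine a regular assignment.

The variables of a row are at most $K$ slots apart, and every step occupies at least one slot. Thus no retained product involves $y_k$ or $y_k'$ for two different probe steps. Lemma 4(ii) gives a feasible point of cost 0. □

**Theorem 3.** *For the instance of Section IV, the following hold.*

*(i) The relaxation (2) has exactly one feasible point, which is a schedule of cost $2n+3$.*

*(ii) Some point of cost 0 satisfies the conic constraint, all of (2a), and all but one of the equations (2b). It violates that equation by $0.09\cdot2^{-2^n}$.*

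*(iii) In every Lagrangian dual solution of value at least 1, the multiplier of that equation exceeds $2^{2^n}$ in absolute value.*

*Proof.* (i) Turning on only the window $*$ gives a schedule of cost $2n+3$. Now take any feasible point, apply Lemma 1(i), and put $z=\mathbf 1-y_*$.

In each slot $t<t_0$, the other open windows have total size 90 and satisfy $\sum c_jy_j=45z$. Since $\langle z,y_*\rangle=0$ and $\langle y_j,y_*\rangle\ge0$, each $\langle y_j,y_*\rangle$ vanishes. Thus $\langle y_j,z\rangle=\|y_j\|^2$. The vectors $2y_j-z$ therefore have norm $\|z\|$, and their weighted sum is zero in each slot.

If $z=0$, the point is the schedule above. Suppose instead that $z\neq0$. Denote the unit vectors $(2y_j-z)/\|z\|$ by the names of their windows. For $0\le j<n$, they satisfy

$$\begin{aligned}12e+8a_0+10f&=0,\\ 12e+8a_j+9g_j+q_j&=0,\\ 12e+8a_j+8a_{j+1}+h_j+q_j&=0,\\ 36e+24a_n+28k+2k'&=0.\end{aligned}\tag{10}$$

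The two middle equations give $9g_j=8a_{j+1}+h_j$, so $g_j=h_j=a_{j+1}$. Write $\langle a_j,e\rangle=\delta_j-3/4$. Then

$$\|12e+8a_j\|^2=64+192\delta_j,\tag{11}$$

and the condition $\|q_j\|=1$ is equivalent to

$$\langle a_j,a_{j+1}\rangle=\tfrac18-\tfrac43\delta_j-\tfrac32\delta_{j+1}.\tag{12}$$

With these inner products, the Gram determinant of $e,a_j,a_{j+1}$ expands to $D(\delta_j,\delta_{j+1})$, where

$$D(\delta,\delta')=\Big(\tfrac79+\tfrac83\delta'\Big)\,\delta\,\Big(\tfrac3{16}-\delta\Big)-(1+3\delta)\,\delta'^2.$$

The first equation of (10) gives $\delta_0=3/16$. Gram determinants are nonnegative, so $\delta_1=0$, and then $\delta_2=\dots=\delta_n=0$. By (11), $\|36e+24a_n\|=24$. But $\|28k+2k'\|\ge26$, which contradicts the last equation of (10).

(ii) Set

$$\delta_j=\tfrac18\,2^{-2^{n-j}}\quad(1\le j\le n),\qquad\delta_0=\tfrac3{16}-12\delta_1^2.$$

For $1\le j<n$, we have $\delta_j=8\delta_{j+1}^2\le1/32$ and $\delta_{j+1}\ge2\delta_j$. Hence

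$$\frac{D(\delta_j,\delta_{j+1})}{\delta_{j+1}^2}\ge\frac16-\frac{11}9\delta_j-\frac{128}3\delta_j^2>0.$$

Since $\delta_1\le1/32$, we also have $\delta_0>1/6$, and therefore

$$\frac{D(\delta_0,\delta_1)}{\delta_1^2}\ge\frac{19}3\delta_0-1>0.$$

As $|\delta_j-3/4|<1$, all the prescribed $3\times3$ Gram matrices are positive definite. We can thus choose unit vectors $e,a_0,\dots,a_n\in\mathbb R^3$ successively, so that $\langle a_j,e\rangle=\delta_j-3/4$ and (12) holds.

Put $g_j=h_j=a_{j+1}$, and define $q_j$ and $f$ by (10). By (12), each $q_j$ is a unit vector. By (11),

$$\|f\|^2=1-0.36\cdot2^{-2^n},\qquad\|36e+24a_n\|^2=684.$$

Since $26^2\le684\le30^2$, there are unit vectors $k,k'$ that satisfy the last equation of (10).

Take $\mathbf 1$ orthogonal to $\mathbb R^3$. Set $y_*=0$, and give each other window, with vector $u$ as just constructed, the value $y=(\mathbf 1+u)/2$. Then (4) holds. Condition (8) also holds, because every $u$ is orthogonal to $\mathbf 1$ and has norm at most 1. Lemma 1(ii) gives (2a), and the cost is 0.

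Finally, $\|y\|^2-\langle y,\mathbf 1\rangle=(\|u\|^2-1)/4$. This vanishes except for the one-slot window $f$, where it equals $-0.09\cdot2^{-2^n}$.

(iii) Let $\mu$ be the multiplier of the violated equation. The value of a dual solution is at most its Lagrangian at the point in (ii). That Lagrangian is at most $0.09\,|\mu|\,2^{-2^n}$, because the cost is zero and all other constraints hold. A value of at least 1 therefore forces $|\mu|>2^{2^n}$. □
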